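\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{upgreek}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wac}{\mathcal{W}_{\mathrm{ac}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Analysis of the Worst Case of Simple Policy Iteration on $k$-Action MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that simple policy iteration with index-based switching can visit more than $\big((2k+1)/\uppi\big)^n$ policies of an $n$-state, $k$-action MDP. The constant $2/\uppi$ is optimal for acyclic MDPs, and no MDP needs more than $2(0.93k+4)^n$ iterations.
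\end{abstract}

\section{\textbf{Introduction}}

Simple policy iteration (SPI) solves a Markov Decision Problem (MDP) by repeatedly switching the improvable state of highest index to its improving action of highest index. For two actions and $n$ decision states, Melekopoglou and Condon \cite{MC} showed that it can visit all $2^n$ policies. Consul, Dedhia, Ashutosh and Khirwadkar \cite{Consul} extended that construction to $k$ actions. They obtained $(3+k)2^{n-2}-2$ iterations on an MDP with $N=2n+2$ vertices, and asked whether a bound like $k^N$ is possible. Ashutosh et al.\ \cite{Ashutosh} reached $\Omega(k^{n/2})$ with a rule designed for the purpose, while their bound for SPI remained $\Omega(k2^n)$. Goenka et al.\ \cite{Goenka} gave a run of some policy iteration variant through all $k^2$ policies of a two-state MDP. The exponential lower bounds for Bland's and Dantzig's rules in \cite{DM} have a constant base. For SPI itself, we know of no published lower bound beyond $\Omega(k2^n)$, and of no upper bound for general MDPs below the trivial $k^n$.

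In this paper we keep the switching rule of \cite{Consul} and raise the base of the exponent from $2$ to more than $(2k+1)/\uppi$, where $\uppi=3.14\ldots$. This is an exponential improvement for every $k\ge3$. Our MDPs are acyclic, like those of \cite{Consul}, and in that class we prove an upper bound with base $2k/\uppi+\bigO(1)$. For arbitrary MDPs we prove an upper bound with base $0.93k+4$. So for large $k$, SPI always visits an exponentially small fraction of the policies. Sections II and III give the background and notation. Section IV builds the MDPs, Section V states the results, and Section VI works through an example. Section VII has the proofs and Section VIII the remaining gaps. Section IX extends the lower bound to max-gain switching.

\section{\textbf{Background}}

An MDP $(S,A,T,R,\gamma)$ \cite{Puterman} has states $S=\{1,\dots,n\}$, a terminal sink of value $0$, and actions $A=\{0,\dots,k-1\}$ with $k\ge2$. Action $a$ at state $s$ earns $R(s,a)$ and leads to $s'$ with probability $T(s,a,s')$. We assume that $\gamma<1$, or that $\gamma=1$ and every policy $\pi:S\to A$ reaches the sink almost surely. For $X\in\mathbb{R}^S$ put
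\[
Q_X(s,a)=R(s,a)+\gamma\sum_{s'\in S}T(s,a,s')X(s').
\]
The value function $V^\pi$ is the unique $X$ with $X(s)=Q_X(s,\pi(s))$ for all $s$, and $Q^\pi=Q_{V^\pi}$. Vectors are compared coordinatewise.

We call an MDP \emph{acyclic} if its states can be listed as $s_1,\dots,s_n$ so that every transition from $s_i$ goes to the sink or to some $s_j$ with $j\le i$. Self-loops are allowed, and the list need not follow the indices.

\subsection{\textbf{Policy Iteration}}

Action $a$ is \emph{improving} at $s$ if $Q^\pi(s,a)>V^\pi(s)$, and then $s$ is \emph{improvable}. Switching $s$ to an improving action strictly raises the value of $s$ and lowers no value. A policy with no improvable state is optimal \cite{Puterman}. We also use the following standard fact.

\emph{Comparison principle:} Let $\rho$ be a policy and $X,Y\in\mathbb{R}^S$. Suppose that at each state $s$, either $Y(s)\le X(s)$, or both $Y(s)\le Q_Y(s,\rho(s))$ and $X(s)\ge Q_X(s,\rho(s))$. Then $Y\le X$.

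Indeed, if $P$ is the transition matrix of $\rho$ on $S$, then $D=\max(Y-X,0)$ satisfies $D\le\gamma PD$, and $(\gamma P)^m\to0$.

\section{\textbf{Notation}}

A \emph{run} is the sequence $\pi^0,\pi^1,\dots$ of visited policies. An \emph{$i$-block} is a maximal stretch of consecutive policies that agree on states $1,\dots,i$. The whole run is the $0$-block, and the $n$-blocks are single policies. The \emph{children} of an $i$-block are the $(i+1)$-blocks inside it. Consecutive children are separated by a switch of state $i+1$.

Let $Z(n,k)$ be the number of sequences $(d_1,\dots,d_n)$ in $\{0,\dots,k-1\}^n$ with $d_i+d_{i+1}\le k-1$ for all $i<n$. Let $M$ be the $k\times k$ matrix with $M_{hd}=1$ if $h+d\le k+1$ and $M_{hd}=0$ otherwise, for $1\le h,d\le k$. We write $\one$ for the all-ones vector and $\ee_d$ for the unit vectors, so that $Z(n,k)=\one^{\top}M^{n-1}\one$. Finally, let
\[
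\lambda_k=\frac{1}{2\sin\frac{\uppi}{4k+2}}.
\]
Then $(2k+1)/\uppi<\lambda_k\le(2k+1)/\uppi+\bigO(1/k)$. For example, $\lambda_3\approx2.25$, $\lambda_4\approx2.88$ and $\lambda_{10}\approx6.69$.

\section{\textbf{MDP Construction}}

Fix numbers $q_1,\dots,q_n\ge4$, and put $\epsilon_0=1$ and $\epsilon_i=\epsilon_{i-1}q_i^{-k}$. Let $\mu_1$ be the point mass at the sink. For $i\ge2$, let $\mu_i$ be the equal mixture of $\mu_{i-1}$ and the point mass at state $i-1$. The MDP has $\gamma=1$ and the following actions.
\begin{itemize}
\item Every action at state $1$ leads to the sink. Action $0$ earns $0$, and action $a\ge1$ earns $q_1^{-a}$.
\item Action $a$ at state $i\ge2$ earns $\epsilon_{i-1}q_i^{-a}$. It leads to state $i-1$ with probability $\frac12-p_{i,a}$, where
\[
p_{i,a}=2q_i^{-a}q_{i-1}^{-a-1}\le\tfrac12 .
\]
Otherwise the next state is drawn from $\mu_{i-1}$.
\end{itemize}
The distributions $\mu_i$ do the work of the average vertices in \cite{MC,Consul}, so no extra states are needed. Making each coordinate an affine function of the previous one, as Lemma~\ref{lem:Q} will show happens here, is the idea behind Klee--Minty cubes and deformed products \cite{KM,AZ}.

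We use two members of this acyclic family.
\begin{itemize}
\item $\G(n,k)$ has $q_1=4$ and $q_i=q_{i-1}^{k+1}$. Its run can be counted exactly, but its numbers have exponentially many bits.
\item $\G_4(n,k)$ has $q_i=4$ for all $i$. Its rewards and probabilities have $\bigO(nk)$ bits.
\end{itemize}

Any discount factor $\gamma\in(0,1)$ can be used instead. Multiply the rewards at state $i$ by $\gamma^i$, multiply each probability of moving from $i$ to a state $j$ by $\gamma^{i-j-1}$, and send the remaining probability to the sink. By induction on $i$, every $Q^\pi(i,a)$ is multiplied by $\gamma^i$, so the run is unchanged.

\section{\textbf{Simple Policy Iteration}}

As in \cite{Consul}, SPI takes the highest improvable state and gives it the highest improving action. Let $\N(n,k)$ be its number of iterations on $\G(n,k)$ from the policy $00\ldots0$. Let $\W(n,k)$ be its largest number of iterations over all $n$-state, $k$-action MDPs and initial policies. Let $\Wac(n,k)$ be the same maximum over acyclic MDPs. We shall find $\N(n,k)$ exactly, and prove for all $n\ge1$ and $k\ge2$ that
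\begin{align}
\N(n,k)+1&\ge Z(n,k)\ge\lambda_k^n,\label{eq:lower}\\
\Wac(n,k)+1&\le Z(n,k+1)\le(k+1)\lambda_{k+1}^{n-1},\label{eq:acyclic}\\
\W(n,k)+1&\le2(0.93k+4)^n.\label{eq:general}
\end{align}
Thus the bounds for acyclic MDPs differ only by the effect of one extra action. On $\G_4(n,k)$ we prove a lower bound of $Z(n,k-1)$, so numbers of polynomial length already give the constant $2/\uppi$.

\section{\textbf{Example}}

Table~\ref{tab:run} shows the run on $\G_4(2,3)$ in the rescaled values $x_i$ of Lemma~\ref{lem:Q}. Actions $0,1,2$ at state $1$ give $x_1=0,16,4$. At state $2$ they give
\[
x_2=64-32x_1,\qquad16-2x_1,\qquad4-x_1/8 .
\]
Each switch of state $1$ makes the best action of state $2$ negative. State $2$ then starts again from its highest action and passes through all the actions that are still positive. Every such restart uses up one action. This is where the constraint on $d_i+d_{i+1}$ comes from. Table~\ref{tab:nk} in the appendix compares $\N(n,k)$ with the count in \cite{Consul}.

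\begin{table}[h]
\centering
\caption{The run on $\G_4(2,3)$}
\label{tab:run}
\begin{tabular}{|c|cc|cc|}
\hline
$t$&$\pi^t(2)$&$\pi^t(1)$&$x_2$&$x_1$\\
\hline
0&0&0&$64$&$0$\\
1&0&2&$-64$&$4$\\
2&2&2&$7/2$&$4$\\
3&1&2&$8$&$4$\\
4&1&1&$-16$&$16$\\
5&2&1&$2$&$16$\\
\hline
\end{tabular}
\end{table}

\section{\textbf{Proof}}

We begin with a classical eigenvalue computation and with the block structure of SPI on an arbitrary MDP. We then prove \eqref{eq:lower}, \eqref{eq:acyclic} and \eqref{eq:general} in turn.

\begin{lem}\label{lem:Z}
$\lambda_k^n\le Z(n,k)\le k\lambda_k^{n-1}$ for all $n,k\ge1$.
\end{lem}
\begin{proof}
Put $\phi=\uppi/(4k+2)$ and $v_d=\cos((2d-1)\phi)>0$ for $1\le d\le k$. Then
\[
(Mv)_h=\sum_{d=1}^{k+1-h}v_d=\frac{\sin(2(k+1-h)\phi)}{2\sin\phi}=\lambda_kv_h .
\]
So $\lambda_k$ is the Perron eigenvalue of the symmetric matrix $M$, which gives the upper bound. Also $\one\ge v/v_1$ and $\one^\top v=(Mv)_1=\lambda_kv_1$, which gives the lower bound.
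\end{proof}

\begin{lem}\label{lem:blocks}
The following hold in every run of SPI.
\begin{enumerate}
\item[(a)] Let $\sigma$ be the last policy of an $i$-block. No state $j>i$ is improvable under $\sigma$, and $V^\rho\le V^\sigma$ for every policy $\rho$ that agrees with $\sigma$ on $1,\dots,i$. No two $i$-blocks have the same actions on $1,\dots,i$.
\item[(b)] If state $i+1$ takes the actions $a_0,\dots,a_L$ in the successive children $B_0,\dots,B_L$ of an $i$-block, then $a_1>\dots>a_L$. In particular, $L\le k-a_L$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) At $\sigma$ the run ends or switches a state $\le i$, so no higher state is improvable. The comparison principle gives $V^\rho\le V^\sigma$. Hence no such $\rho$ is visited after $\sigma$.

(b) Let $1\le d<L$ and let $\sigma$ be the last policy of $B_{d-1}$. If $a_{d+1}$ were not improving under $\sigma$, the comparison principle would give $V^\rho\le V^\sigma$ for $\rho\in B_{d+1}$, which is impossible. Since $a_d$ is the highest improving action under $\sigma$ and $a_{d+1}\ne a_d$, we have $a_{d+1}<a_d$.
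\end{proof}

\subsection{\textbf{The Lower Bound}}

Let $\bar V^\pi(i)$ be the mean of $V^\pi$ under $\mu_i$, and let
\[
x_i=\big(V^\pi(i)-\bar V^\pi(i)\big)/\epsilon_i .
\]
This number depends only on the actions at $1,\dots,i$. We have $x_1=0$ under action $0$, and $x_1=q_1^{k-a}$ under action $a\ge1$.

\begin{lem}\label{lem:Q}
For $i\ge2$ we have $Q^\pi(i,a)=\bar V^\pi(i)+\epsilon_if_{i,a}(x_{i-1})$, where
\[
f_{i,a}(x)=q_i^{k-a}\big(1-2x/q_{i-1}^{a+1}\big).
\]
So the actions at $i$ are ranked by $f_{i,a}(x_{i-1})$, and $x_i=f_{i,\pi(i)}(x_{i-1})$.
\end{lem}
\begin{proof}
Since $\bar V^\pi(i)=\frac12V^\pi(i-1)+\frac12\bar V^\pi(i-1)$,
\[
Q^\pi(i,a)=\epsilon_{i-1}q_i^{-a}+\bar V^\pi(i)-p_{i,a}\epsilon_{i-1}x_{i-1}.
\]
Substitute the value of $p_{i,a}$ and $\epsilon_{i-1}=\epsilon_iq_i^k$.
\end{proof}

Define the disjoint, increasing intervals
\[
I_{i,0}=(-\infty,0],\qquad I_{i,d}=[\,q_i^d/2,\ q_i^{d+1}/4\,]\quad(1\le d\le k).
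\]
State $i$ has \emph{level} $d$ if $x_i\in I_{i,d}$. For $d\ge1$, a \emph{rise to $d$} is a change of level from $d-1$ to $d$, and a \emph{fall from $d$} is a change from $d$ to $0$. In the run from $00\ldots0$, state $1$ takes the actions $0,k-1,k-2,\dots,1$. It therefore starts at level $0$ and rises to $1,\dots,k-1$.

\begin{lem}\label{lem:levels}
Let $i\ge2$, let state $i-1$ have level $d$, and write $f_a=f_{i,a}(x_{i-1})$.
\begin{enumerate}
\item[(a)] If $a<d$, then $f_a\le0$.
\item[(b)] If $a\ge d$, then $f_a\in I_{i,k-a}$, provided that $d\ge1$ or the MDP is $\G(n,k)$.
\item[(c)] The unique best action at state $i$ is $\min(d,k-1)$.
\end{enumerate}
In $\G(n,k)$, every state has a level under every policy.
\end{lem}
\begin{proof}
Write $f_a=q_i^{k-a}y_a$ with $y_a=1-2x_{i-1}/q_{i-1}^{a+1}$. If $a<d$, then $x_{i-1}\ge q_{i-1}^{a+1}/2$, so $y_a\le0$. This is (a).

For (b) we need $\frac12\le y_a\le q_i/4$. The first inequality follows from $x_{i-1}\le q_{i-1}^{a+1}/4$. If $d\ge1$, the second follows from $y_a\le1$. In $\G(n,k)$ we show by induction that $|x_j|\le q_j^{k+1}/4$ under every policy. This holds for $j=1$. If it holds for $j=i-1$, then for every $a$,
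\[
|y_a|\le1+q_{i-1}^k/2\le q_{i-1}^k\le q_i/4 .
\]
This gives both the induction step and the remaining case of (b).

For $1\le d<k$, (c) follows from (a) and (b). For $d=0$, the numbers $y_a$ are positive and nonincreasing in $a$, so $f_a$ is strictly decreasing. For $d=k$, the numbers $-y_a$ are nonnegative and strictly decreasing, so $f_a$ is strictly increasing. The last assertion follows from (a) and (b) by induction on $i$.
\end{proof}

\begin{lem}\label{lem:response}
Let $i\ge2$ and let $B,B'$ be consecutive $(i-1)$-blocks. From the end of $B$ to the end of $B'$, state $i$ behaves as follows.
\begin{enumerate}
\item[(a)] Suppose state $i-1$ rises to $d$. Then state $i$ enters $B'$ at level $0$. It switches to $k-1,k-2,\dots,d$, rising to $1,2,\dots,k-d$. (It makes no switch if $d=k$.) In $\G(n,k)$ it enters $B'$ by a fall from $k-d+1$.
\item[(b)] In $\G(n,k)$, suppose state $i-1$ falls from $d$. Then state $i$ rises to $k-d+1,\dots,k$. These rises correspond one to one to its switches, except that for $d=k$ the rise to $1$ needs no switch.
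\item[(c)] In $\G(n,k)$, if state $i-1$ keeps its level, then state $i$ keeps its level and its action.
\end{enumerate}
\end{lem}
\begin{proof}
Let $c$ be the level of state $i-1$ in $B$. By Lemmas~\ref{lem:blocks}(a) and \ref{lem:levels}, state $i$ ends $B$ with action $\min(c,k-1)$. In $\G(n,k)$ it then has level $k-c$. This proves (c). The ranking of its actions is constant throughout $B'$, and it switches until it holds the best one.

In (a) it holds action $d-1$, which now gives level $0$. If $d=k$, this action is still the best. Otherwise the actions $k-1,\dots,d$ give the levels $1,\dots,k-d$, and all others give level $0$. So the first switch is to $k-1$, and from an action $a>d$ the highest improving action is $a-1$.

In (b) it holds action $\min(d,k-1)$, and each action $a$ now gives level $k-a$. Its level on entering $B'$ is unchanged if $d<k$, and goes from $0$ to $1$ if $d=k$. Each switch then lowers the action by one, until action $0$ is reached.
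\end{proof}

\begin{thm}\label{thm:small}
From the policy $00\ldots0$, SPI takes at least $Z(n,k-1)>\big((2k-1)/\uppi\big)^n$ iterations on $\G_4(n,k)$.
\end{thm}
\begin{proof}
Take $d_1,\dots,d_n\in\{1,\dots,k-1\}$ with $d_j+d_{j+1}\le k$ for all $j<n$. We claim that for each $i$ there is an $i$-block with actions $k-d_1,\dots,k-d_i$, entered by a rise of state $i$ to $d_i$. This is true for $i=1$, and Lemma~\ref{lem:response}(a) gives the induction step. For $i=n$ we obtain $Z(n,k-1)$ visited policies other than the first. Lemma~\ref{lem:Z} finishes the proof.
\end{proof}

We now count the whole run on $\G(n,k)$ from $00\ldots0$. Let $u_i(h)$ be the number of rises of state $i$ to $h$, and let $U_i=\sum_{h=1}^ku_i(h)$. Put $u_i=0$ and $U_i=0$ for $i\le0$.

\begin{lem}[Baseline]\label{lem:baseline}
In this run, odd states start at level $0$ and end at level $k-1$. Even states start at level $k$ and end at level $1$. In the first $(i-1)$-block, a state $i\ge2$ keeps its level; it switches once if $i$ is odd and never if $i$ is even. Every change of level in the run is a rise or a fall.
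\end{lem}
\begin{proof}
Use Lemma~\ref{lem:levels} and induction on $i$. If state $i-1$ has level $0$, then action $0$ is best at $i$ and gives level $k$. If state $i-1$ has level $k$, then every action gives level $0$, and state $i$ switches straight to its best action $k-1$. Under the final policy, consecutive levels add up to $k$. The last assertion follows by induction from Lemma~\ref{lem:response}.
\end{proof}

\begin{lem}[Recursive Relation]\label{lem:rec}
For $0\le i<n$,
\begin{equation}\label{eq:rec}
u_{i+1}=Mu_i+
\begin{cases}
\one-\ee_k,&i\text{ even},\\
\ee_1-\one,&i\text{ odd}.
\end{cases}
\end{equation}
Consequently $U_i+U_{i-1}=Z(i,k)-1$ for $1\le i\le n$.
\end{lem}
\begin{proof}
For $i=0$, \eqref{eq:rec} describes state $1$. Let $i\ge1$ and $m=k+1-h$. By Lemma~\ref{lem:response}, state $i+1$ rises to $h$ once for each rise of state $i$ to a level below $m$, and once for each fall of state $i$ from a level at least $m$.

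The level of state $i$ enters $\{m,\dots,k\}$ only by a rise to $m$, and leaves it only by such a fall. So the number of these falls is $u_i(m)$, plus one if the initial level is at least $m$, minus one if the final level is. By Lemma~\ref{lem:baseline}, the correction is $-1$ for odd $i$ and $h\ge2$, is $+1$ for even $i$ and $h<k$, and is $0$ otherwise. This proves \eqref{eq:rec}.

Put $w_i=u_i+u_{i-1}+\ee_k$. Then $w_1=\one$. Adding two consecutive instances of \eqref{eq:rec} and using $M\ee_k=\ee_1$ gives $w_{i+1}=Mw_i$. Hence $\one^\top w_i=Z(i,k)$.
\end{proof}

\begin{thm}\label{thm:main}
\[
\N(n,k)=Z(n,k)-1+\sum_{j=1}^{n-2}(-1)^{n-j}\big(Z(j,k)-1\big).
\]
The sum is nonnegative, so \eqref{eq:lower} holds.
\end{thm}
\begin{proof}
State $1$ never falls, so states $1$ and $2$ switch $U_1$ and $U_2$ times. Let $i\ge3$, and let $\delta$ be $1$ for odd $i$ and $0$ for even $i$. State $i$ makes $\delta$ switches in the first $(i-1)$-block. After that it makes one switch per rise, saving one each time state $i-1$ falls from $k$. By Lemma~\ref{lem:response}, those falls correspond to the rises of state $i-2$ to $1$. By \eqref{eq:rec} there are $u_{i-2}(1)=U_{i-3}+\delta$ of them.

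So state $i$ switches $U_i-U_{i-3}$ times. Summing over $i$ gives
\[
\N(n,k)=U_n+U_{n-1}+U_{n-2}=Z(n,k)-1+U_{n-2}.
\]
By Lemma~\ref{lem:rec}, the count $U_{n-2}\ge0$ equals the stated sum.
\end{proof}

\subsection{\textbf{The Upper Bound for Acyclic MDPs}}

In our construction each restart uses up one action. No acyclic MDP can avoid this loss, however the improving action is chosen.

\begin{thm}\label{thm:acyclic}
On an acyclic MDP, a run that always switches the highest improvable state, to any improving action, visits at most $Z(n,k+1)$ policies. In particular, \eqref{eq:acyclic} holds.
\end{thm}
\begin{proof}
List the states as $s_1,\dots,s_n$ as in Section II. In this proof only, an $i$-block is a maximal stretch with fixed actions on $s_1,\dots,s_i$. Put
\[
H(s,a)=\frac{R(s,a)+\gamma\sum_{s'\ne s}T(s,a,s')V^\pi(s')}{1-\gamma T(s,a,s)} .
\]
Then $V^\pi(s)=H(s,\pi(s))$, and $a$ is improving exactly when $H(s,a)>H(s,\pi(s))$. In an $i$-block, the values of $s_1,\dots,s_i$ and the numbers $H(s_{i+1},a)$ are constant. So an $i$-block $C$ with $i<n$ contains some number $L(C)\le k-1$ of switches of $s_{i+1}$, all to distinct actions, and has $L(C)+1$ children.

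Call $C$ \emph{busy} if $L(C)>0$; an $n$-block is not busy. Number the children of each block $0,1,\dots$, taking the busy ones first, in order of time, and then the rest. We claim that if an $i$-block $C$ with $1\le i<n$ has number $\ell$, then
\begin{equation}\label{eq:budget}
\ell+L(C)\le k .
\end{equation}
We may assume that $C$ is busy and $\ell\ge1$. Let $B$ be its parent. State $s_i$ is improvable throughout every child of $B$ except possibly the last. If $s_i$ had a higher index than $s_{i+1}$, only the last child could be busy, contrary to $\ell\ge1$. So $s_{i+1}$ has the higher index, and it holds a best action whenever $s_i$ is switched.

Within $B$ we can write $H(s_{i+1},a)=\alpha_a+\beta_az$ with constants $\alpha_a,\beta_a$, where $z=V^\pi(s_i)$ increases strictly from child to child. Let $C_1,\dots,C_\ell=C$ be the children numbered $1,\dots,\ell$. None of them is the first child of $B$. Let $t_j$ be the action of $s_{i+1}$ at the start of $C_j$. It was a best action at the previous, smaller value of $z$. Every action adopted in $C_j$ beats it at the present value, and so has slope greater than $\beta_{t_j}$. Since $t_{j+1}$ is the last action adopted in $C_j$, we get $\beta_{t_1}<\dots<\beta_{t_\ell}$. The $L(C)$ actions adopted in $C$ have greater slopes still, which proves \eqref{eq:budget}.

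A visited policy is determined by the numbers $\ell_1,\dots,\ell_n\in\{0,\dots,k-1\}$ of the blocks containing it. By \eqref{eq:budget} they satisfy $\ell_i+\ell_{i+1}\le k$. There are at most $Z(n,k+1)$ such sequences.
\end{proof}

\begin{cor}\label{cor:euler}
Define $E_n$ by $\sum_nE_nt^n/n!=\sec t+\tan t$. For fixed $n$,
\[
\Wac(n,k)=\frac{E_n}{n!}\,k^n+\bigO(k^{n-1}).
\]
\end{cor}
\begin{proof}
The polytope $P=\{y\in[0,1]^n:y_i+y_{i+1}\le1\text{ for }i<n\}$ has volume $E_n/n!$ \cite{Stanley}. The numbers $Z(n,k)$ and $Z(n,k+1)$ count the integer points of $(k-1)P$ and $kP$. Apply \eqref{eq:lower} and \eqref{eq:acyclic}.
\end{proof}

\subsection{\textbf{The Upper Bound for All MDPs}}

With cycles, an action that has been used up can become the best action again, so the last proof fails. We show that such reuse is costly. Fix a run of SPI on any MDP. Blocks again follow the indices, and sums over $\pi$ range over the visited policies. Put
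\[
O_j(\pi)=\{a:Q^\pi(j,a)\ge V^\pi(j)\}.
\]
The \emph{box} of $\pi$ is the set of policies $O(\pi)=\prod_jO_j(\pi)$, and its \emph{volume} is $\nu(\pi)=|O(\pi)|/k^n>0$.

The next lemma says that few boxes are small. The injectivity used in its proof is known; see \cite{GMR,TK}.

\begin{lem}\label{lem:volume}
$\sum_\pi\nu(\pi)^{-1/3}\le(3k/2)^n$.
\end{lem}
\begin{proof}
Suppose that $\pi,\pi'$ are visited and $|O_j(\pi)|=|O_j(\pi')|=r_j$ for all $j$. At least $k+1-r_j$ actions satisfy $Q^{\pi'}(j,a)\le V^{\pi'}(j)$, so one of them, say $\rho(j)$, lies in $O_j(\pi)$. The comparison principle gives $V^\pi\le V^\rho\le V^{\pi'}$. By symmetry the values are equal, so $\pi=\pi'$. The sum is therefore at most $\big(\sum_{r=1}^k(r/k)^{-1/3}\big)^n$, and the inner sum is at most $k\int_0^1t^{-1/3}\,dt=3k/2$.
\end{proof}

For an $i$-block $B$ with $i<n$, let $\inn(B)$ and $\out(B)$ be the actions of state $i+1$ in its first and last policies. A policy of $B$ is \emph{late in $B$} if it is not in the first child of $B$.

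\begin{lem}\label{lem:disjoint}
Let $1\le i<n$. Let $B\ne B'$ be $i$-blocks with the same parent and with $\inn(B)=\inn(B')$. If $\pi$ is late in $B$ and $\pi'$ is late in $B'$, then $O(\pi)\cap O(\pi')=\emptyset$.
\end{lem}
\begin{proof}
Say $B$ comes first, and let $\sigma$ be the policy just before $B'$. Then $\sigma(i+1)=\inn(B)=\inn(B')$, no state above $i$ is improvable under $\sigma$, and $V^\pi\le V^\sigma\le V^{\pi'}$. The three policies agree below $i$. For real $z$, let $X^z$ be the unique vector with
\[
X^z(i)=z,\qquad X^z(j)=Q_{X^z}(j,\sigma(j))\quad(j\ne i).
\]
It is affine in $z$, and it equals $V^\sigma$ at $z=V^\sigma(i)$. We first show that
\begin{equation}\label{eq:above}
V^\pi(i+1)>X^{z}(i+1)\quad\text{for }z=V^\pi(i).
\end{equation}
Suppose not, and let $Y=\max(V^\pi,X^z)$ coordinatewise. Define a policy $\tau$ by $\tau(i)=\pi(i)$ and $\tau(i+1)=\sigma(i+1)$. At any other state $j$, let $\tau(j)=\pi(j)$ if $Y(j)=V^\pi(j)$, and $\tau(j)=\sigma(j)$ otherwise. Since $Q_X$ is monotone in $X$, we have $Y(j)\le Q_Y(j,\tau(j))$ for all $j$. Hence $V^\pi\le Y\le V^\tau$. But $\tau$ agrees on $1,\dots,i+1$ with the first child of $B$. By Lemma~\ref{lem:blocks}(a), $V^\pi$ is then at most the value function at the end of that child. This is impossible because $\pi$ is late. So \eqref{eq:above} holds, and the same argument proves it for $\pi'$.

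Choose $\theta\in[0,1]$ so that $Y'=\theta V^\pi+(1-\theta)V^{\pi'}$ has $Y'(i)=V^\sigma(i)$. Averaging the two instances of \eqref{eq:above} gives
\[
Y'(i+1)>V^\sigma(i+1).
\]
Now suppose that $\rho$ lies in both boxes. We may take $\rho(j)=\sigma(j)$ for $j<i$. For every $j\ne i$, averaging gives $Y'(j)\le Q_{Y'}(j,\rho(j))$, while $V^\sigma(j)\ge Q^\sigma(j,\rho(j))$. The comparison principle yields $Y'\le V^\sigma$, a contradiction.
\end{proof}

Give each visited policy \emph{tags} $\ell_1(\pi),\dots,\ell_n(\pi)$ in $\{0,\dots,2k-1\}$ as follows. If $i<n$ and $\pi$ is late in its $i$-block $B$, let $\ell_i(\pi)=\inn(B)$. Otherwise let $\ell_i(\pi)=k+\pi(i)$. Put
\[
g(\ell)=\min(1+\ell/k,\,2),\qquad G(\pi)=\prod_{i=1}^ng(\ell_i(\pi)).
\]

\begin{lem}\label{lem:packing}
$\sum_\pi G(\pi)^{-14}\nu(\pi)\le\big(0.077(k+13)\big)^n$.
\end{lem}
\begin{proof}
Let $\pi\ne\pi'$ have the same tags, and let $i$ be least such that they lie in different $i$-blocks. By Lemma~\ref{lem:blocks}(a), $\pi(i)\ne\pi'(i)$, so their common $i$th tag is less than $k$. By Lemma~\ref{lem:disjoint} their boxes are disjoint. Thus the policies with given tags have total volume at most $1$, and the sum is at most $\big(\sum_{\ell=0}^{2k-1}g(\ell)^{-14}\big)^n$. The inner sum is at most
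\[
1+k\int_0^\infty\!\frac{dt}{(1+t)^{14}}+\frac{k}{2^{14}}
=1+\frac{k}{13}+\frac{k}{2^{14}},
\]
which is less than $0.077(k+13)$.
\end{proof}

A block with many children ends on a low action, and the next block starts from that action. So large tags cannot be common.

\begin{lem}\label{lem:weight}
$\sum_\pi G(\pi)\le2(k+4)^n$.
\end{lem}
\begin{proof}
Let $K=k+4$, and set $\inn=\out=0$ for $n$-blocks. For an $i$-block $B$ with $i\ge1$, let $F(B)=\sum_{\pi\in B}\prod_{j=i}^ng(\ell_j(\pi))$. We prove by downward induction on $i$ that
\begin{equation}\label{eq:F}
F(B)\le2K^{n-i}\Big(1+\frac{\inn(B)-\out(B)}{K}\Big).
\end{equation}
For $i=n$ both sides equal $2$. Let $i<n$, let $B$ have children $B_0,\dots,B_L$, and put $c=2K^{n-i-1}$. Since $\inn(B_{d+1})=\out(B_d)$, the bounds for the children telescope, and
\begin{equation}\label{eq:tele}
F(B_0)\le2c,\qquad\sum_{d=0}^LF(B_d)\le(L+2)c .
\end{equation}
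Put $x=\inn(B)/k$ and $y=\out(B)/k$. The factor $g(\ell_i(\pi))$ is $2$ on $B_0$ and $1+x$ on the other children. By Lemma~\ref{lem:blocks}(b), $L\le k(1-y)$. Therefore
\begin{align*}
F(B)&=(1-x)F(B_0)+(1+x)\sum_{d=0}^LF(B_d)\\
&\le c\big(4+(1+x)L\big)\le c\big(4+k(1+x-y)\big),
\end{align*}
which is \eqref{eq:F}. Finally, the second bound in \eqref{eq:tele} also holds for the at most $k$ children of the whole run. It gives $\sum_\pi G(\pi)\le2K^{n-1}(k+1)$.
\end{proof}

\begin{thm}\label{thm:general}
On every $n$-state, $k$-action MDP, SPI visits at most $2(0.93k+4)^n$ policies.
\end{thm}
\begin{proof}
Each visited policy satisfies
\[
1=G^{14/18}\,\big(G^{-14}\nu\big)^{1/18}\,\big(\nu^{-1/3}\big)^{3/18}.
\]
Sum over $\pi$ and apply H\"older's inequality with Lemmas~\ref{lem:weight}, \ref{lem:packing} and \ref{lem:volume}. The number of visited policies is at most $2b^n$, where
\[
b^{18}=0.077\cdot(3/2)^3\cdot(k+4)^{14}(k+13)k^3 .
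\]
Here $0.077\cdot(3/2)^3<0.26<0.93^{18}$. By the AM--GM inequality, $(k+4)^{14}(k+13)k^3\le(k+69/18)^{18}$. Hence $b<0.93k+4$.
\end{proof}

\section{\textbf{Conclusion}}

We have raised the lower bound for SPI from order $k2^n$ to $\lambda_k^n-1$, where $\lambda_k>(2k+1)/\uppi$. On acyclic MDPs this determines the base of the worst case to within an additive constant, and the leading coefficient $E_n/n!$ for each fixed $n$. On general MDPs a gap remains between the constants $2/\uppi\approx0.637$ and $0.93$, and the base in Theorem~\ref{thm:general} is below $k$ only for $k\ge58$. We do not know whether cycles can raise the constant above $2/\uppi$. For $k=2$ the construction of \cite{MC} is already optimal, and ours does not match it.

\section{\textbf{Additional Result}}

The \emph{gain} of action $a$ at $s$ is $Q^\pi(s,a)-V^\pi(s)$. \emph{Max-gain SPI} gives the highest improvable state an action of largest gain. Lower bounds for this way of choosing actions were left open in \cite{Ashutosh}. \emph{Dantzig's rule} makes the switch of largest gain over all states. Our bound transfers to both rules once gains are rescaled by small probabilities, a device that Disser and Mosis \cite{DM} use for a similar purpose.

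\begin{thm}
For all $n\ge1$ and $k\ge2$ there is an acyclic $n$-state, $k$-action MDP, with self-loops, on which max-gain SPI and Dantzig's rule both take $\N(n,k)$ iterations. It may be undiscounted, or discounted with $\gamma$ close enough to $1$.
\end{thm}
\begin{proof}
Choose $\eta>0$ smaller than the ratio of the least to the greatest positive gain in $\G(n,k)$, over all policies. Put $\eta_{i,a}=\eta^{k(n-i)+k-1-a}$. Let action $a$ at state $i$ behave as before with probability $\eta_{i,a}$, and otherwise stay at $i$ with no reward. Every $V^\pi$ is unchanged, and each gain is multiplied by $\eta_{i,a}$. The switch chosen by SPI now has strictly the largest gain, so both rules follow the run of SPI.

By Lemma~\ref{lem:levels}(c) and the rewards at state $1$, every state always has a unique best action. So at a state that is not improvable, all other actions have strictly negative gain. The run is thus determined by finitely many strict inequalities, and these persist for $\gamma$ near $1$.
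\end{proof}

Theorem~\ref{thm:acyclic} covers max-gain SPI, so the constant $2/\uppi$ and Corollary~\ref{cor:euler} are sharp for it too. On deterministic MDPs, Goenka et al.\ \cite{Goenka} bound every variant with max-gain action selection by $\mathrm{poly}(n,k)\big((1+\bigO(\frac{\log k}{k}))k/e\big)^n$ iterations. Since $2/\uppi>1/e$, for large $k$ these variants are exponentially slower in the worst case on stochastic MDPs than on deterministic ones.

\begin{thebibliography}{99}

\bibitem{MC}
M.~Melekopoglou and A.~Condon. On the complexity of the policy improvement algorithm for Markov decision processes. \emph{ORSA Journal on Computing}, 6(2):188--192, 1994.

\bibitem{Consul}
S.~Consul, B.~Dedhia, K.~Ashutosh, and P.~Khirwadkar. Analysis of lower bounds for simple policy iteration. arXiv:1911.12842, 2019.

\bibitem{Ashutosh}
K.~Ashutosh, S.~Consul, B.~Dedhia, P.~Khirwadkar, S.~Shah, and S.~Kalyanakrishnan. Lower bounds for policy iteration on multi-action MDPs. In \emph{Proc.\ IEEE CDC}, 2020. arXiv:2009.07842.

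\bibitem{Goenka}
R.~Goenka, E.~Gupta, S.~Khyalia, P.~Agarwal, M.~S.~Wajid, and S.~Kalyanakrishnan. Upper bounds for all and max-gain policy iteration algorithms on deterministic MDPs. arXiv:2211.15602.

\bibitem{DM}
Y.~Disser and N.~Mosis. A unified worst case for classical simplex and policy iteration pivot rules. In \emph{Proc.\ ISAAC}, 2023. arXiv:2309.14034.

\bibitem{Puterman}
M.~L.~Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{KM}
V.~Klee and G.~J.~Minty. How good is the simplex algorithm? In \emph{Inequalities III}, pages 159--175. Academic Press, 1972.

\bibitem{AZ}
N.~Amenta and G.~M.~Ziegler. Deformed products and maximal shadows of polytopes. \emph{Contemporary Mathematics}, 223:57--90, 1999.

\bibitem{Stanley}
R.~P.~Stanley. Two poset polytopes. \emph{Discrete \& Computational Geometry}, 1:9--23, 1986.

\bibitem{GMR}
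B.~G\"artner, W.~D.~Morris, Jr., and L.~R\"ust. Unique sink orientations of grids. \emph{Algorithmica}, 51:200--235, 2008.

\bibitem{TK}
M.~Taraviya and S.~Kalyanakrishnan. A tighter analysis of randomised policy iteration. In \emph{Proc.\ UAI 2019}, PMLR 115:519--529, 2020.

\end{thebibliography}

\section{Appendix}

Table~\ref{tab:nk} evaluates the formula of Theorem~\ref{thm:main} next to the count $(3+k)2^{n-2}-2$ of \cite{Consul}. In both, $n$ is the number of decision states.

\begin{table}[h]
\centering
\caption{Iterations of SPI from the policy $00\ldots0$}
\label{tab:nk}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c|rrrrrrr|}
\hline
$k$&MDP&$n=2$&3&4&5&6&7&8\\
\hline
3&\cite{Consul}&4&10&22&46&94&190&382\\
&$\G(n,3)$&5&15&33&79&176&401&899\\
\hline
4&\cite{Consul}&5&12&26&54&110&222&446\\
&$\G(n,4)$&9&32&90&268&767&2220&6385\\
\hline
5&\cite{Consul}&6&14&30&62&126&254&510\\
&$\G(n,5)$&14&58&199&714&2497&8796&30882\\
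\hline
\end{tabular}
\end{table}

\end{document}
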